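# Generic Superlinear Convergence of a Newton-Type Proximal Gradient Method for Convex Multi-objective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansary's Newton-type proximal gradient method for composite multi-objective problems is known to converge superlinearly when all smooth parts are strongly convex and twice continuously differentiable. In this paper the smooth parts are only convex, with semismooth gradients. If no function is strongly convex, the search direction is restricted to a ball of any fixed radius. Under a second order condition at one accumulation point, the whole sequence is shown to converge Q-superlinearly to an efficient solution. The rate is Q-quadratic for strongly semismooth gradients, and termination is finite for piecewise quadratic smooth parts. For semialgebraic, or more generally definable, data and almost every linear perturbation, the condition is shown to hold at *every* weak efficient solution. Hence, for a generic problem that has a solution, these rates hold from every starting point. If the Hessians are also locally Lipschitz, then $k_0+\log_2\log_2(1/\epsilon)$ iterations give accuracy $\epsilon$, with one $k_0$ for a whole bounded set of starting points.

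**AMS classification:** 90C25; 90C29; 49M15; 49J53

## 1. Introduction

A multi-objective optimization problem usually has a continuum of efficient solutions. Descent methods reach one of them by decreasing all objective functions together, and they need no weights chosen in advance. The steepest descent method [12], the Newton method [11] and the proximal gradient method [21] are of this type.

Ansary [1] combined the ideas of [11] and [15] into a Newton-type proximal gradient method for objectives $F_j=f_j+g_j$, with $f_j$ smooth and $g_j$ convex. The main theorem of [1] states that accumulation points are critical if every $f_j$ is strongly convex with a Lipschitz gradient and the initial level set is bounded. Chen et al. [5] proved that the whole sequence converges superlinearly if every $f_j$ is strongly convex and of class $C^2$, and quadratically if the Hessians are also Lipschitz. For a related method, Chen and Yang [6] replaced positive definiteness of all Hessians by that of a weighted sum of them. For smooth problems that are only convex, Wu et al. [23] obtained the sublinear rate $o(1/k^2)$ for a regularized Newton method. These results give no fast rate for a problem such as the trade-off between a Huber loss and the $\ell_1$ norm, where the Hessians can be singular or fail to exist.

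More is known for a single objective. Second derivatives can be replaced by semismoothness [10, 16, 17], and degenerate solutions can be treated by error bounds [14]. Moreover, second order conditions hold after almost every linear perturbation [9, 20]. Two difficulties arise with several objectives. First, semismoothness is an estimate centred at one point, and the Newton step need not aim at that point when solutions are not isolated. Second, a genericity theorem applied to a scalarization covers only almost every value of the scalarizing parameter. A descent method selects its own limit, which may be one of the exceptional points.

This paper overcomes both difficulties. The results are the following.

* Under a regularity condition that allows singular Hessians, the method accepts unit steps and attains the rates of the semismooth Newton method (Theorem 5). This contains the main theorem of [1] and the superlinear and quadratic convergence proved in [5]. To our knowledge, the semismooth case is new even for strongly convex problems.
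* For definable convex data and almost every $c\in\mathbb R^n$, all critical points of the objectives $F_j(x)-c^Tx$ are regular (Theorem 4). So fast convergence from every starting point holds generically, with no assumption of strong convexity, second derivatives or bounded level sets (Theorem 6).
* If the Hessians are locally Lipschitz, this convergence is uniform in the starting point (Theorem 7).
* For smooth problems, the regularity condition is also necessary in the sense of Theorem 8.

The use of Sard's theorem follows [9, 13, 20], and transversality arguments for Pareto sets go back to Smale [19].

Section 2 collects the results that we quote. Section 3 studies the subproblem and regular critical points. The algorithm and its convergence are treated in Section 4, and examples are given in Section 5.

## 2. Preliminaries

We study the problem
$$(MOP):\quad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j .$$
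Throughout, $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex and $f_j$ has a locally Lipschitz gradient, for $j\in\Lambda_m=\{1,\dots,m\}$. For $c\in\mathbb R^n$, $(MOP_c)$ denotes the problem in which each $f_j(x)$ is replaced by $f_j(x)-c^Tx$.

Vectors are compared componentwise. A point $x^*$ is *efficient* if no $x$ has $F(x)\le F(x^*)$ and $F(x)\neq F(x^*)$. It is *weak efficient* if no $x$ has $F(x)<F(x^*)$, and *critical* if $\max_jF_j'(x^*;d)\ge0$ for all $d$.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Sigma$ put $S(\lambda)=\{j:\lambda_j>0\}$ and $F_\lambda=\sum_j\lambda_jF_j$, and similarly for other families of functions. By convexity, $x^*$ is critical if and only if it is weak efficient, and if and only if $0\in\partial F_\lambda(x^*)$ for some $\lambda\in\Sigma$. Such a $\lambda$ is called a *multiplier* of $x^*$.

Let $\partial^2f_j(x)$ be the Clarke Jacobian of $\nabla f_j$ at $x$ (see [7]). It is a nonempty compact set of symmetric positive semidefinite matrices. It contains $\nabla^2f_j(x)$ when this exists, and it is a singleton if $f_j$ is $C^2$. The map $\mathcal H(x)=\partial^2f_1(x)\times\dots\times\partial^2f_m(x)$ is locally bounded and has a closed graph.

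**Definition 1** ([17]). The gradient $\nabla f_j$ is *semismooth* at $x^*$ if it is directionally differentiable there and, as $x\to x^*$,
$$\sup_{H_j\in\partial^2f_j(x)}\|\nabla f_j(x)-\nabla f_j(x^*)-H_j(x-x^*)\|=o(\|x-x^*\|).\tag{1}$$
It is semismooth *of order* $\nu\in(0,1]$ if the left side is also $O(\|x-x^*\|^{1+\nu})$. The case $\nu=1$ is called *strong* semismoothness.

The gradient of a $C^2$ function is semismooth, and strongly so if the Hessian is locally Lipschitz. We call $f_j$ *piecewise quadratic* if $\nabla f_j$ is affine on each of finitely many polyhedra covering $\mathbb R^n$. In that case the left side of (1) is zero near $x^*$, because every piece containing a nearby point also contains $x^*$.

*Definable* means definable in a fixed o-minimal structure on the real field [8]. Semialgebraic data are definable, and there is a structure that also contains $\exp$ and $\log$. We use the following known results.

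**Theorem 1** ([8], [18]). Let $k\geq1$ be an integer.

1. A definable set can be partitioned into finitely many definable $C^k$ submanifolds, on each of which a given definable map is $C^k$. Injective definable maps preserve dimension. A definable null set in $\mathbb R^n$ has dimension less than $n$.
2. (Sard) If $N$ is a $C^k$ manifold, $\pi:N\to\mathbb R^n$ is $C^k$ and $k>\dim N-n$, then the critical values of $\pi$ form a Lebesgue null set.

**Theorem 2** ([3], [4]). Suppose every $f_j$ is definable.

1. Each $\nabla f_j$ is semismooth everywhere. If $f_j$ is semialgebraic, then at each point $\nabla f_j$ is semismooth of some positive order.
2. There is a finite partition $\mathcal X$ of $\mathbb R^n$ into definable sets such that, for $x^*\in X\in\mathcal X$, $H\in\mathcal H(x^*)$ and $j\in\Lambda_m$,
$$\nabla f_j(x)-\nabla f_j(x^*)-H_j(x-x^*)=o(\|x-x^*\|)\quad\text{as }x\to x^*,\ x\in X.\tag{2}$$

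Part 2 follows from the projection formula of [4]. By that formula, a locally Lipschitz definable function is $C^1$ on the strata of a finite definable stratification, and its Clarke subgradients agree with its derivative on their tangent spaces. Apply this to each partial derivative of each $f_j$ and intersect the strata. The rows of $H_j$ are Clarke subgradients of these partial derivatives, so (2) holds.

**Theorem 3** ([13]). Let $\Phi:\mathbb R^l\rightrightarrows\mathbb R^n$ have a closed definable graph. For every $c$ outside a definable set of dimension less than $n$, and every $w\in\Phi^{-1}(c)$, there is $K>0$ such that
$$\operatorname{dist}(w',\Phi^{-1}(c'))\le K\operatorname{dist}(c',\Phi(w'))\quad\text{for all }(w',c')\text{ near }(w,c).$$

## 3. The Newton-type subproblem and regular critical points of the $(MOP)$

For a tuple $H=(H_1,\dots,H_m)$ of symmetric positive semidefinite matrices, define
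$$Q_j^H(x,d)=\nabla f_j(x)^Td+\tfrac12d^TH_jd+g_j(x+d)-g_j(x),\qquad Q^H=\max_{j\in\Lambda_m}Q^H_j .$$
These functions are convex in $d$, vanish at $d=0$, and are continuous in $(x,H,d)$. We begin with an expansion that is familiar from the single objective case [10, 16].

**Lemma 1.** Suppose $\nabla f_j$ is semismooth at $x^*$, and write $e=x-x^*$. As $x\to x^*$, uniformly in $H\in\mathcal H(x)$,
$$Q_j^H(x^*,e)=F_j(x)-F_j(x^*)+o(\|e\|^2),\qquad Q_j^H(x,-e)=F_j(x^*)-F_j(x)+o(\|e\|^2).$$

**Proof:** Let $G(e)$ be the directional derivative of $\nabla f_j$ at $x^*$ in the direction $e$. Since $\nabla f_j$ is locally Lipschitz, $\nabla f_j(x)=\nabla f_j(x^*)+G(e)+o(\|e\|)$. As $G$ is positively homogeneous, integration along $[x^*,x]$ gives
$$f_j(x)=f_j(x^*)+\nabla f_j(x^*)^Te+\tfrac12e^TG(e)+o(\|e\|^2).$$
By (1), $H_je=G(e)+o(\|e\|)$. Substituting these three expansions proves both formulas. ∎

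Fix $\Delta\in(0,\infty]$. For $H\in\mathcal H(x)$, the search direction is any solution $d$ of
$$P(x,H):\quad\min_{\|d\|\le\Delta}Q^H(x,d).$$
The optimal value is denoted by $t$, so $t\le0$. Given $r,\beta\in(0,1)$, the step length $\alpha$ is the largest element of $\{1,r,r^2,\dots\}$ with
$$F_j(x+\alpha d)\le F_j(x)+\beta\alpha t\qquad\text{for all }j\in\Lambda_m.\tag{3}$$
From now on $\Delta$ is chosen according to the following rule.

**(A)** Either $\Delta<\infty$, or at least one of the $2m$ functions $f_j,g_j$ is strongly convex.

**Note 1.** With $\Delta=\infty$ and $H_j=\nabla^2f_j(x)$, these are the subproblem and the line search of [1]. Without strong convexity that subproblem can be unbounded below, which is the reason for allowing a finite $\Delta$. Its value is arbitrary and is never updated.

**Lemma 2.**

1. $P(x,H)$ has a solution, and $t=0$ if and only if $x$ is critical.
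2. For every bounded set $B$ there is $\kappa>0$ such that, at every noncritical $x\in B$, the step length exists and $\alpha\ge\min\{1,\kappa|t|\}$.
3. If $x^k\to x^*$, $H^k\in\mathcal H(x^k)$ and the optimal values $t^k$ tend to $0$, then $x^*$ is critical.

**Proof:** If $f_j$ or $g_j$ is $\sigma$-strongly convex, then $Q_j^H(x,d)\ge\xi^Td+\frac\sigma2\|d\|^2$ for $\xi\in\partial F_j(x)$. So in both cases of (A) there is $D>0$ such that $\|d\|\le D$ for all $x\in B$ and all feasible $d$ with $Q^H(x,d)\le0$. In particular a solution exists. The directional derivative of the convex function $Q^H(x,\cdot)$ at $0$ is $\max_jF_j'(x;\cdot)$. This proves part 1.

Let $L>0$ be a Lipschitz constant of all $\nabla f_j$ on a ball containing the $D$-neighbourhood of $B$. Since $g_j$ is convex and $H_j\succeq0$, for $\alpha\in[0,1]$ we have
$$F_j(x+\alpha d)-F_j(x)\le\alpha t+\tfrac12LD^2\alpha^2 .$$
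Part 2 follows with $\kappa=2r(1-\beta)/(LD^2)$.

For part 3, pass to a subsequence with $H^k\to H\in\mathcal H(x^*)$. Taking limits in $Q^{H^k}(x^k,w)\ge t^k$ gives $Q^H(x^*,w)\ge0$ for $\|w\|\le\Delta$. Now use part 1. ∎

If a solution has $\|d\|<\Delta$, then it minimizes $Q^H(x,\cdot)$ on $\mathbb R^n$. The formula for the subdifferential of a maximum then gives $\lambda\in\Sigma$ with
$$Q_j^H(x,d)=t\quad(j\in S(\lambda)),\qquad\sum_j\lambda_jQ_j^H(x,w)\ge t\quad(w\in\mathbb R^n).\tag{4}$$
Also, for any $H\in\mathcal H(x^*)$, a vector $\lambda\in\Sigma$ is a multiplier of $x^*$ if and only if $\sum_j\lambda_jQ_j^H(x^*,\cdot)\ge0$. The following condition takes the place of strong convexity.

**Definition 2.** A critical point $x^*$ is *regular* if, for every multiplier $\lambda$ of $x^*$ and every $H\in\mathcal H(x^*)$, there is $\gamma>0$ such that
$$\sum_j\lambda_j\left(Q_j^H(x^*,h)+Q_j^H(x^*,h)^2\right)\ge\gamma\|h\|^2\quad\text{for all }h\text{ near }0.\tag{5}$$

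**Note 2.** If for each $j$ one of $f_j,g_j$ is strongly convex, then $\sum_j\lambda_jQ_j^H(x^*,\cdot)$ is strongly convex and minimal at $0$. So every critical point is regular. If all $g_j=0$, then (5) says that
$$\sum_j\lambda_j\left(H_j+2\nabla f_j(x^*)\nabla f_j(x^*)^T\right)\succ0.\tag{6}$$
This is a second order sufficient condition of the classical kind (compare [22]). It asks for curvature only in directions orthogonal to the gradients $\nabla f_j(x^*)$, $j\in S(\lambda)$.

**Lemma 3.** Let $x^*$ be a regular critical point.

1. If $x^k\to x^*$, $H^k\in\mathcal H(x^k)$ and $d^k$ solves $P(x^k,H^k)$, then $d^k\to0$.
2. If every $\nabla f_j$ is semismooth at $x^*$, then $\{x:F(x)\le F(x^*)\}=\{x^*\}$. Consequently $x^*$ is efficient, and $\max_jF_j$ has bounded level sets.

**Proof:** Fix a multiplier $\lambda$ of $x^*$. Suppose $\|d^k\|\ge\varepsilon>0$ along a subsequence. We may assume $\varepsilon d^k/\|d^k\|\to w\neq0$ and $H^k\to H\in\mathcal H(x^*)$. By convexity and continuity, $Q_j^H(x^*,sw)\le0$ for all $j$ and all $s\in[0,1]$. The $\lambda$-weighted sum of these numbers is nonnegative, so they vanish for $j\in S(\lambda)$. This contradicts (5) and proves part 1.

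Next suppose $F(z)\le F(x^*)$ with $z\ne x^*$. Then $F\le F(x^*)$ on $[x^*,z]$. Since $x^*$ minimizes $F_\lambda$, each $F_j$ with $j\in S(\lambda)$ is constant on this segment. Take points $x^*+e^i$ of the segment with $0\neq e^i\to0$, and $H^i\in\mathcal H(x^*+e^i)$. We may assume $H^i\to H\in\mathcal H(x^*)$. By Lemma 1, $Q_j^H(x^*,e^i)=o(\|e^i\|^2)$ for $j\in S(\lambda)$, which contradicts (5).

Finally, the convex function $\max_j(F_j-F_j(x^*))$ has a nonempty bounded level set, so all its level sets are bounded. It differs from $\max_jF_j$ by a bounded function. ∎

The next lemma derives growth from the solvability of perturbed optimality conditions. For $m=1$ this idea appears in [2]. Here the weights are allowed to move with the perturbation.

**Lemma 4.** Let $K,\ell,\eta>0$. Let $\phi_1,\dots,\phi_m:\mathbb R^n\to\mathbb R$ be convex with $|\phi_j(z)|\le\ell\|z\|$ for $\|z\|\le K\eta$, and let $\lambda\in\Sigma$ satisfy $\phi_\lambda\ge0$. Suppose that for every $q$ with $\|q\|\le\eta$ there are $\mu\in\Sigma$, $z\in\mathbb R^n$ and $p\in\partial\phi_\mu(z)$ with
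$$S(\mu)\subseteq S(\lambda),\qquad\|\mu-\lambda\|_1\le K\|q\|,\qquad\|z\|\le K\|q\|,\qquad\|p-q\|\le\tfrac12\|q\|.$$
Put $\theta=1/(4\ell K^2+6K)$. Then, for $\|h\|\le\eta/\theta$,
$$\max_{j\in S(\lambda)}\phi_j(h)\ge\frac\theta4\|h\|^2,\qquad\phi_\lambda(h)+2\theta K^2\max_{j\in S(\lambda)}\phi_j(h)^2\ge\frac\theta8\|h\|^2.\tag{7}$$

**Proof:** Take $q=\theta h$. Then
$$\phi_\mu(z)\ge\phi_\lambda(z)-\ell K^2\|q\|^2\ge-\ell K^2\|q\|^2,\qquad p^Th\ge\tfrac\theta2\|h\|^2,\qquad p^Tz\le\tfrac32K\|q\|^2.$$
Hence
$$\phi_\mu(h)\ge\phi_\mu(z)+p^T(h-z)\ge\left(\tfrac\theta2-(\ell K^2+\tfrac32K)\theta^2\right)\|h\|^2=\tfrac\theta4\|h\|^2 .$$
This gives the first inequality. With $a=\max_{j\in S(\lambda)}|\phi_j(h)|$, the second one follows from
$$\phi_\mu(h)-\phi_\lambda(h)\le\theta K\|h\|a\le\tfrac\theta8\|h\|^2+2\theta K^2a^2.\qquad∎$$

We now show that, generically, all critical points are regular.

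**Theorem 4.** Suppose every $g_j$ is definable, and either

(a) every $f_j$ is definable, or

(b) every $f_j$ is of class $C^{m+1}$.

Then there is a null set $\mathcal N\subset\mathbb R^n$ such that, for $c\notin\mathcal N$, every critical point of $(MOP_c)$ is regular. In case (a), $\mathcal N$ is definable and has dimension less than $n$.

**Proof:** In case (a) take $\mathcal X$ from Theorem 2, and in case (b) take $\mathcal X=\{\mathbb R^n\}$. In both cases (2) holds. For nonempty $S\subseteq\Lambda_m$ and $X\in\mathcal X$, put
$$\Gamma_{S,X}=\{(\lambda,x,\xi):\lambda\in\Sigma,\ S(\lambda)=S,\ x\in X,\ \xi\in\partial g_\lambda(x)\},\qquad\pi(\lambda,x,\xi)=\nabla f_\lambda(x)+\xi .$$
The set $\Gamma_{S,X}$ is definable. The map $(\lambda,x,\xi)\mapsto(\lambda,x+\xi)$ is injective on it, since $\partial g_\lambda$ is monotone. Thus $\dim\Gamma_{S,X}\le n+m-1$.

By Theorem 1, each $\Gamma_{S,X}$ splits into finitely many definable $C^m$ manifolds on which $\pi$ is $C^m$. Let $\mathcal N$ be the set of all critical values of $\pi$ on all these manifolds. It is a null set by Sard's theorem, and it is definable in case (a).

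Let $c\notin\mathcal N$, let $x^*$ be a critical point of $(MOP_c)$ with multiplier $\lambda$, and let $H\in\mathcal H(x^*)$. Then $c=\pi(\lambda,x^*,\xi)$ for some $\xi\in\partial g_\lambda(x^*)$. The point $(\lambda,x^*,\xi)$ lies on one of the manifolds, and the restriction of $\pi$ to that manifold is a submersion at this point. So there is a $C^1$ map $q\mapsto(\lambda(q),x(q),\xi(q))$ into the same manifold, defined near $0$ and equal to $(\lambda,x^*,\xi)$ at $0$, with
$$\nabla f_{\lambda(q)}(x(q))+\xi(q)=c+q .$$
In particular $S(\lambda(q))=S(\lambda)$, and $x(q)$ lies in the same member of $\mathcal X$ as $x^*$. Both $\lambda(q)-\lambda$ and $z(q):=x(q)-x^*$ are $O(\|q\|)$.

The models of $(MOP_c)$ at $x^*$ are $\phi_j(h)=Q_j^H(x^*,h)-c^Th$, and $\phi_\lambda\ge0$. The vector
$$\begin{aligned}p(q)&=\sum_j\lambda_j(q)\left(\nabla f_j(x^*)+H_jz(q)\right)+\xi(q)-c\\&=q-\sum_j\lambda_j(q)\left(\nabla f_j(x(q))-\nabla f_j(x^*)-H_jz(q)\right)\end{aligned}$$
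belongs to $\partial\phi_{\lambda(q)}(z(q))$. By (2), $p(q)=q+o(\|q\|)$. So Lemma 4 applies for suitable $K,\ell$ and small $\eta$. Since $\phi_\lambda\ge0$, the left side of the second inequality in (7) is at most a constant multiple of $\sum_j\lambda_j(\phi_j(h)+\phi_j(h)^2)$. This proves (5) for $(MOP_c)$. ∎

## 4. Algorithm and convergence analysis

The method is stated with an exact stopping test, so that its asymptotic behaviour can be studied.

**Algorithm 1** (Newton-type proximal gradient method with generalized Hessians).

* **Step 1.** Take $x^0\in\mathbb R^n$, $r,\beta\in(0,1)$ and $\Delta$ satisfying (A). Put $k=0$.
* **Step 2.** Pick any $H^k\in\mathcal H(x^k)$. Compute a solution $d^k$ and the value $t^k$ of $P(x^k,H^k)$.
* **Step 3.** Stop if $t^k=0$.
* **Step 4.** Determine $\alpha_k$ by the rule (3).
* **Step 5.** Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 2.

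The first convergence theorem involves neither definability nor a perturbation.

**Theorem 5.** Suppose Algorithm 1 generates an infinite sequence with an accumulation point $x^*$.

1. The point $x^*$ is critical.
2. Suppose $x^*$ is regular and every $\nabla f_j$ is semismooth at $x^*$. Then $x^*$ is efficient and $x^k\to x^*$. Moreover, there is $C>0$ such that, for all large $k$, we have $\|d^k\|<\Delta$, $\alpha_k=1$ and
$$\|x^{k+1}-x^*\|\le C\rho_k,\qquad\rho_k:=\max_j\|\nabla f_j(x^k)-\nabla f_j(x^*)-H_j^k(x^k-x^*)\|.\tag{8}$$

**Proof:** By (3), $F(x^k)$ decreases to $F(x^*)$ and $\alpha_kt^k\to0$. By Lemma 2, $t^k\to0$ along a subsequence converging to $x^*$, and $x^*$ is critical.

Now assume the hypotheses of part 2. By Lemma 3, $x^*$ is efficient. Suppose $\|x^k-x^*\|\ge\varepsilon>0$ infinitely often. The points of $[x^*,x^k]$ at distance $\varepsilon$ from $x^*$ then have an accumulation point $z$, and $F(z)\le F(x^*)$ by convexity. This contradicts Lemma 3. Hence $x^k\to x^*$. Lemma 3 also gives $d^k\to0$, and so $t^k\to0$. For large $k$ we thus have $\|d^k\|<\Delta$, and (4) holds with some $\lambda^k\in\Sigma$.

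Write $Q_j^k=Q_j^{H^k}(x^k,\cdot)$ and
$$e^k=x^k-x^*,\qquad h^k=e^k+d^k,\qquad v_j^k=Q_j^k(d^k)-Q_j^k(-e^k).$$
From (4),
$$\sum_j\lambda_j^kv_j^k\le0.\tag{9}$$
Expanding the quadratic terms gives
$$v_j^k=Q_j^{H^k}(x^*,h^k)+\left(\nabla f_j(x^k)-\nabla f_j(x^*)-H_j^ke^k\right)^Th^k.\tag{10}$$
If $L$ is a Lipschitz constant of the gradients near $x^*$, it follows that
$$\left|F_j(x^k+d^k)-F_j(x^*)-v_j^k\right|\le\rho_k\|h^k\|+L\|h^k\|^2.\tag{11}$$

Call an infinite set $\mathcal K$ of indices *admissible* if $(\lambda^k,H^k)$ has a limit $(\lambda,H)$ along $\mathcal K$. Every infinite set of indices contains an admissible one. For such a limit, $H\in\mathcal H(x^*)$, and passing to the limit in (4) shows that $\lambda$ is a multiplier of $x^*$. So (5) holds for $(\lambda,H)$ with some $\gamma>0$. Put $\delta_k=1-\min_{j\in S(\lambda)}\lambda_j^k/\lambda_j$. Then, along $\mathcal K$,
$$0\le\delta_k\to0,\qquad\lambda^k\ge(1-\delta_k)\lambda.\tag{12}$$

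*Claim.* Let $\mathcal K$ be admissible. Suppose $0\le b_k\to0$, and $v_j^k\ge-b_k$ for all $j\in S(\lambda^k)$ and all large $k\in\mathcal K$. Then, along $\mathcal K$,
$$\|h^k\|^2\le\frac4\gamma\rho_k\|h^k\|+o(b_k).\tag{13}$$

To prove the claim, note that $\lambda^k-(1-\delta_k)\lambda$ is nonnegative, vanishes outside $S(\lambda^k)$, and has sum $\delta_k$. Hence (9) gives $(1-\delta_k)\sum_j\lambda_jv_j^k\le\delta_kb_k$. For large $k\in\mathcal K$ we have $\delta_k\le\frac12$ and $S(\lambda)\subseteq S(\lambda^k)$. Therefore
$$\sum_j\lambda_jv_j^k\le2\delta_kb_k,\qquad-b_k\le v_j^k\le2b_k/\lambda_j\quad(j\in S(\lambda)).$$
By (10), $Q_j^H(x^*,h^k)=v_j^k+w_j^k$, where $|w_j^k|\le\rho_k\|h^k\|+o(\|h^k\|^2)$. In particular $|w_j^k|\le\frac12$ for large $k$. So (5) yields
$$\gamma\|h^k\|^2\le\sum_j\lambda_j\left(v_j^k+2(v_j^k)^2+2|w_j^k|\right)\le2\delta_kb_k+O(b_k^2)+2\rho_k\|h^k\|+o(\|h^k\|^2).$$
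This proves (13). We use the claim twice.

*Unit steps.* Suppose $\alpha_k<1$ infinitely often, and work along an admissible set of such indices. Put $a_j^k=F_j(x^k)-F_j(x^*)$, so that $0\le a_j^k\to0$. By Lemma 1 and (4),
$$v_j^k=t^k+a_j^k+o(\|e^k\|^2)\qquad(j\in S(\lambda^k)).\tag{14}$$
Together with (9), this gives $\sum_j\lambda_j^ka_j^k\le|t^k|+o(\|e^k\|^2)$. Lemma 1 also gives $Q_j^H(x^*,e^k)=a_j^k+o(\|e^k\|^2)$. Using (5) at $h=e^k$ and then (12), we get
$$\gamma\|e^k\|^2\le2\sum_j\lambda_ja_j^k+o(\|e^k\|^2)\le4|t^k|+o(\|e^k\|^2).$$
Thus $\|e^k\|^2=O(|t^k|)$, and $\rho_k^2=o(|t^k|)$ by (1). By (14), the claim applies with $b_k=2|t^k|$, and it gives $\|h^k\|^2=o(|t^k|)$. Now (11) and Lemma 1 show that, for every $j\in\Lambda_m$,
$$F_j(x^k+d^k)-F_j(x^k)=v_j^k+Q_j^k(-e^k)+o(|t^k|)=Q_j^k(d^k)+o(|t^k|)\le t^k+o(|t^k|).$$
Since $\beta<1$, the unit step satisfies (3) for large $k$ in this set, a contradiction. So $\alpha_k=1$ and $h^k=x^{k+1}-x^*$ for all large $k$.

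*The rate.* If (8) fails for every $C$, then there is an admissible set along which $h^k\ne0$ and $\rho_k=o(\|h^k\|)$. Since $F(x^k+d^k)=F(x^{k+1})\ge F(x^*)$, inequality (11) gives $v_j^k\ge-(L+1)\|h^k\|^2$ for all $j$ and all large $k$ in this set. The claim with $b_k=(L+1)\|h^k\|^2$ gives $\|h^k\|^2=o(\|h^k\|^2)$, which is impossible. ∎

**Note 3.** Part 1 with $\Delta=\infty$ contains the main theorem of [1], and needs only one strongly convex function. By Note 2, part 2 contains the superlinear and quadratic convergence proved in [5].

The main result follows by combining Theorems 4 and 5.

**Theorem 6.** Let Algorithm 1 be applied to one of the following problems:

* $(MOP_c)$, where the hypotheses of Theorem 4 hold and $c\notin\mathcal N$;
* $(MOP)$, where every $\nabla f_j$ is semismooth and, for each $j$, one of $f_j,g_j$ is strongly convex.

If the problem has no weak efficient solution, then $\|x^k\|\to\infty$. Otherwise the following statements hold for every starting point and all choices made in Step 2.

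1. The algorithm either stops at an efficient solution or converges Q-superlinearly to an efficient solution $x^*$.
2. In the second case, if the gradients are semismooth of order $\nu$ at $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\nu})$. This holds with some $\nu>0$ for semialgebraic $f_j$, and with $\nu=1$ for locally Lipschitz Hessians.
3. If every $f_j$ is piecewise quadratic, the algorithm stops after finitely many iterations.

**Proof:** In both settings the gradients are semismooth everywhere and all critical points are regular, by Theorem 2, Theorem 4 and Note 2. If there is no critical point, then the algorithm never stops, and by Theorem 5 the sequence has no accumulation point.

If a critical point exists, then by Lemma 3 the iterates are bounded and every critical point is efficient. If the algorithm stops, it stops at a critical point. Otherwise an accumulation point exists and (8) holds. Parts 1 and 2 follow from (8), Definition 1 and Theorem 2. For piecewise quadratic $f_j$, an infinite sequence would have $\rho_k=0$ for large $k$. Then $x^{k+1}=x^*$ and the algorithm would stop, a contradiction. ∎

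**Note 4.** The perturbation can be arbitrarily small. If $\max_jF_j$ has bounded level sets, then it grows at least linearly, so $(MOP_c)$ has a weak efficient solution for all small $c$. Under the hypotheses of Theorem 4, parts 1–3 then hold with probability one for $c$ drawn uniformly from a small ball. The limit is nearly critical for the original problem, in the sense that $\max_jF_j'(x^*;d)\ge-\|c\|\|d\|$ for all $d$.

In [1] the Pareto front is approximated by running the method from many starting points. The next theorem bounds all such runs at once, although their limits differ. A sequence that stops is continued as a constant sequence.

**Theorem 7.** Suppose all $f_j,g_j$ are definable and every $f_j$ has a locally Lipschitz Hessian. For all $c$ outside a definable set of dimension less than $n$, the following holds. If $(MOP_c)$ has a weak efficient solution and $B\subset\mathbb R^n$ is bounded, then there is $k_0$ such that every run of Algorithm 1 on $(MOP_c)$ with $x^0\in B$ and the given $r,\beta,\Delta$ satisfies
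$$\|x^k-x^*\|\le2^{-2^{\,k-k_0}}\qquad(k\ge k_0),$$
where $x^*$ is the limit of that run.

**Proof:** For nonempty $S\subseteq\Lambda_m$, let $\Phi_S(\lambda,x)=\partial F_\lambda(x)$ if $\lambda\in\Sigma$ and $S(\lambda)\subseteq S$, and let $\Phi_S(\lambda,x)=\emptyset$ otherwise. These maps have closed definable graphs. Take $c$ outside $\mathcal N$ and outside their exceptional sets in Theorem 3. After renaming the functions we may assume $c=0$. By Lemma 3, all runs starting in $B$ stay in one closed ball $B_0$. Let $B_i$ be the concentric closed ball whose radius is larger by $i$.

*Uniform growth.* Cover each compact set $\Phi_S^{-1}(0)\cap(\Sigma\times B_1)$ by finitely many of the neighbourhoods given by Theorem 3. Since the graph is closed, they also cover $\Phi_S^{-1}(p)\cap(\Sigma\times B_1)$ for all small $p$. So there are $K,\eta>0$ with the following property. If $y\in B_1$, $\lambda\in\Sigma$, $p\in\partial F_\lambda(y)$ and $\|p\|,\|q\|\le\eta$, then $p+q\in\partial F_\mu(y+z)$ for some $\mu\in\Sigma$ and $z$ with
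$$S(\mu)\subseteq S(\lambda),\qquad\|\mu-\lambda\|_1+\|z\|\le K\|q\|.$$
Apply Lemma 4 to $\phi_j(h)=F_j(y+h)-F_j(y)-p^Th$, for which one constant $\ell$ serves all such $y$ and $p$. We obtain $\gamma,\delta>0$, independent of $y,\lambda,p$, with
$$\max_{j\in S(\lambda)}\left(F_j(y+h)-F_j(y)\right)\ge\gamma\|h\|^2-\|p\|\|h\|\qquad(\|h\|\le\delta).\tag{15}$$
Let $M\ge2\gamma$ be a Lipschitz constant of the Hessians on $B_2$. Decrease $\delta$ so that $\delta<\min\{1,\Delta\}$, $M\delta\le(1-\beta)\gamma/2$ and $M\delta^2\le2\eta$.

*One step.* Suppose $t^k<0$ and $\|d^k\|\le\delta$. Put $y=x^k+d^k$ and take $\lambda$ from (4). Since $d^k$ minimizes the $\lambda$-weighted model,
$$p:=\nabla f_\lambda(y)-\nabla f_\lambda(x^k)-\nabla^2f_\lambda(x^k)d^k\in\partial F_\lambda(y),\qquad\|p\|\le\tfrac M2\|d^k\|^2\le\eta .$$
The difference $F_j(y)-F_j(x^k)$ is within $\frac M6\|d^k\|^3$ of its model value, which equals $t^k$ for $j\in S(\lambda)$. So (15) with $h=-d^k$ gives
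$$|t^k|\ge\gamma\|d^k\|^2-\tfrac23M\|d^k\|^3\ge\tfrac\gamma2\|d^k\|^2 .$$
Hence $\frac M6\|d^k\|^3\le(1-\beta)|t^k|$, so $\alpha_k=1$ and $x^{k+1}=y$.

Let $h$ be the point of $[0,d^{k+1}]$ with $\|h\|=\min\{\delta,\|d^{k+1}\|\}$. All models at $y$ are nonpositive at $h$. So the left side of (15) is at most $\frac M6\|h\|^3\le\frac\gamma2\|h\|^2$. Therefore
$$\|h\|\le\frac{2\|p\|}{\gamma}\le\frac M\gamma\|d^k\|^2\le\frac\delta2,$$
and $h=d^{k+1}$. By induction all later steps are unit steps, and $\frac M\gamma\|d^{k+i}\|\le2^{-2^i}$. Summing the steps and using $M\ge2\gamma$ gives
$$\|x^{k+i}-x^*\|\le2^{-2^i}\qquad(i\ge0).\tag{16}$$

*Entrance time.* By Lemma 2(3), Lemma 3(1) and compactness of $B_0$, there is $\tau>0$ such that $|t^k|\le\tau$ implies $\|d^k\|\le\delta$ in every run. By Lemma 2(2), an iteration with $|t^k|>\tau$ decreases $F_1$ by at least $\beta\tau\min\{1,\kappa\tau\}$. Since $F_1$ is bounded on $B_0$, the number of such iterations is at most some $k_0$ independent of the run. So, for some $k\le k_0$, either the algorithm stops at $x^k$ or (16) holds. ∎

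Finally we show that regularity is necessary for smooth problems.

**Theorem 8.** Suppose all $g_j=0$, all $f_j$ are $C^2$, $\Delta<\infty$, and $x^*$ is a critical point that is not regular. Let $T_j$ be the second order Taylor polynomial of $f_j$ at $x^*$, and put $\tilde f_j(x)=T_j(x)+\|x-x^*\|^4$. Then there are a nonempty $S\subseteq\Lambda_m$ and $x^0\neq x^*$ such that Algorithm 1, applied to $(\tilde f_j)_{j\in S}$, gives
$$x^k-x^*=(2/3)^k(x^0-x^*).$$
If $m\le2$, one can take $S=\Lambda_m$.

**Proof:** Let $x^*=0$. For some multiplier $\lambda$, the matrix in (6) has a unit null vector $h$. Then $\nabla^2f_j(0)h=0$ and $\nabla f_j(0)^Th=0$ for $j\in S(\lambda)$. Put $S=\{j:\nabla f_j(0)^Th\ge0\}$, which contains $S(\lambda)$. If $m\le2$, the sign of $h$ can be chosen so that $S=\Lambda_m$.

Let $x=sh$ with $0<s\le3\Delta$. The model of $\tilde f_j$ at $x$ is $T_j(x+d)-T_j(x)+R(d)$, where $R$ is the model of $\|\cdot\|^4$. The function $R$ has the unique minimizer $-x/3$, with value $-\frac23s^4$. Since $x$ minimizes $T_\lambda$, the maximum of the models over $S$ is at least $R(d)$. Equality holds at $d=-x/3$, because $T_j(2x/3)\le T_j(x)$ for $j\in S$.

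So $d=-x/3$ is the only solution of the subproblem, and $t=-\frac23s^4$. The unit step decreases each $\tilde f_j$, $j\in S$, by at least $\frac{65}{81}s^4>|t|$, and is accepted. The result follows by induction. ∎

**Note 5.** For smooth problems, regularity depends only on the gradients and Hessians at $x^*$. It passes to every subfamily of objectives for which $x^*$ is critical. By Theorems 5 and 8, it is therefore the weakest condition on these derivatives that forces every run converging to $x^*$ to be superlinear, for the problem and all its subfamilies.

## 5. Examples

The first example shows that a perturbation does not restore the hypotheses of the earlier results.

**Example 1.** Let $g_1=g_2=0$ and
$$f_1(x)=x_1+\varphi(x_1)+x_2^4,\qquad f_2(x)=-x_1+\varphi(x_1)+x_2^4,$$
where $\varphi(s)=s^4$ or $\varphi(s)=\max\{s,0\}^2$. Consider $(MOP_c)$ for $c$ in the open set $|c_1|<1$, $c_2\ne0$, and start with $x_1^0=0$.

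At a point with $x_1=0$, replacing $d_1$ by $0$ lowers the objective of the subproblem by at least $(1-|c_1|)|d_1|$. So $x_1^k=0$ for all $k$. The iterates are bounded, and the only critical point on this line is $x^*=(0,\sqrt[3]{c_2/4})$.

For the first choice of $\varphi$, every weighted sum of the Hessians at $x^*$ is singular. For the second, the Hessians do not exist at $x^*$. In both cases (6) holds and the gradients are strongly semismooth. By Theorem 5, the algorithm stops at $x^*$ or converges to it Q-quadratically.

**Example 2.** Let $g_1=0$ and $f_1(x)=\sum_i\chi(a_i^Tx-b_i)$, where $\chi$ is the square, the squared hinge or the Huber function. Let $f_2=0$, and let $g_2$ be the $\ell_1$ norm, a sum of Euclidean norms of blocks, or the nuclear norm. All data are semialgebraic, and both $f_j$ are piecewise quadratic. By Theorem 6 and Note 4, for almost every small $c$ the algorithm finds an exact efficient solution of $(MOP_c)$ after finitely many iterations, from every starting point. No rank condition on the vectors $a_i$ is needed.

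The set $\mathcal N$ cannot be omitted: for $m=n=1$, $f_1(x)=x^4$, $g_1=0$ and $c=0$, the convergence is only linear. The last example shows that the hypotheses on $f_j$ in Theorem 4 cannot be omitted either. In particular, for $m=2$ the class $C^3$ in case (b) cannot be replaced by $C^2$.

**Example 3.** Let $E$ be the middle-thirds Cantor set and $w(s)=\operatorname{dist}(s,E)^{1/4}$. Since $3^{3/4}>2$, the function $1/w$ is locally integrable, and $\zeta(p)=\int_0^pds/w(s)$ is an increasing homeomorphism of $\mathbb R$. Let $\psi$ be a primitive of $\zeta^{-1}$. Then $\psi$ is strictly convex and $C^2$, with $\psi''=w\circ\psi'$. Put $g_1=g_2=0$ and
$$f_1(x)=\psi(x_1)+\psi(x_2)+x_1-x_2,\qquad f_2(x)=\psi(x_1)+\psi(x_2)-x_1+x_2 .$$

Let $c\in[0,1]^2$. As $E+E=[0,2]$, there are $p_1,p_2\in E$ with $p_1+p_2=c_1+c_2$. At $x^*=(\zeta(p_1),\zeta(p_2))$, the two objectives of $(MOP_c)$ have the gradients $(p_1-c_1\pm1)(1,-1)^T$. Since $|p_1-c_1|\le1$, the point $x^*$ is critical. Both Hessians vanish there, so (6) fails in the direction $(1,1)^T$. Thus $(MOP_c)$ has a nonregular critical point for every $c\in[0,1]^2$.

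## 6. Conclusion

Superlinear convergence of the Newton-type proximal gradient method needs neither strong convexity nor second derivatives. Semismoothness and regularity at one accumulation point are sufficient. For definable convex problems, regularity holds on the whole weak efficient set after almost every linear perturbation. The method then converges superlinearly from every starting point, provided a solution exists.

The constants $C$ and $k_0$ are obtained by compactness and are not explicit, and the subproblems are assumed to be solved exactly. Inexact subproblems, and a version of Theorem 7 for semismooth gradients, are left for future work.
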